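# Semi-Federated Learning of Lipschitz Convex Losses in Õ(√Q) Rounds with Gradient-Only Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-federated learning (SemiFL) lets devices upload raw samples so that the base station (BS) can take over part of the training. We prove that this reduces the order of the work left to the devices. Consider N convex Lipschitz losses on a bounded convex domain in dimension Q, with no smoothness or strong convexity. Devices can only evaluate losses and subgradients at broadcast models, links are error-free, and computation at the BS is not counted. We give a randomized protocol that reaches accuracy ε with Õ(√Q) device evaluations per sample, Õ(Q) selected raw samples in total, and ⌈log₂(2/ε)⌉ gradient aggregations. With N_c ≤ Q uploads per round, it takes Õ(√Q + Q/N_c) rounds. Here Õ hides powers of log(NQ/ε). In contrast, for ε < 1/(N√Q), first-order federated learning needs Ω(Q) evaluations of some sample in the worst case, even if a random half of the data is uploaded.**

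***Index Terms*—Semi-federated learning, round complexity, non-smooth convex optimization, sample selection, Steiner point.**

## I. Introduction

In federated learning (FL), the devices compute gradients and the base station (BS) adds them up. Zheng *et al.* [1] proposed semi-federated learning (SemiFL) to put the BS to work: devices also upload some raw samples, on which the BS performs centralized learning (CL). A related hybrid architecture appears in [2]. In the analysis of [1], the uploaded samples enlarge the batch of a gradient step. This leaves open how much training a powerful BS can take off the devices when it sees only a small part of the data.

For general convex losses in dimension $Q$, the benchmark is the cutting-plane method. It uses $O(Q\log(1/\varepsilon))$ gradient rounds, which is optimal for gradient access alone [3]. To our knowledge, earlier ways around this bound need extra structure or moderate accuracy. Server-side samples help for smooth, strongly convex losses, at rates that depend on the condition number [4], [5]. Many parallel gradient queries give $\tilde O(Q^{1/3}\varepsilon^{-2/3})$ rounds [6], which is no gain for $\varepsilon\le 1/Q$. Clarkson's reweighted sampling [7] solves linear programs and related problems in $\tilde O(Q)$ rounds [8]. Interior-point methods need $\tilde O(\sqrt Q)$ iterations [9] and have distributed and streaming versions [10], [11], but they rely on explicit linear constraints.

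This paper obtains the square-root rate for arbitrary Lipschitz convex losses, assuming error-free links and unrestricted computation at the BS. The contributions are the following.

- We give a SemiFL protocol in which devices evaluate each sample at only $\tilde O(\sqrt Q)$ broadcast models. They upload $\tilde O(Q)$ selected samples and aggregate a gradient vector only logarithmically many times. They never minimize a loss or handle a matrix of model size.
- We show that, at accuracy $\varepsilon<1/(N\sqrt Q)$ with $N$ samples, the gain requires both uploads and their selection. Otherwise some sample must be evaluated more than $Q/4$ times in the worst case. This part adapts a known hard function [12].

We borrow reweighting from [7], the Steiner point and its movement bound from convex body chasing [13], [14], and the minimal mean width position from [15]. The radial transformation is in the spirit of [16], and the stored per-sample linear terms are in the spirit of [17]. The main new steps are a test that checks a loss on a whole ellipsoid through one random model (Lemma 2(b)), and a regret bound that renews the stored linear terms (Lemma 3).

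## II. System Model

One BS serves $K$ devices, among which $N$ samples are partitioned arbitrarily. Sample $i$ has loss $f_i$. The goal is to minimize

$$F(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad w\in\mathcal W\subset\mathbb R^Q. \tag{1}$$

Fix a minimizer $w^*$. A round has three steps.

1. The BS broadcasts $O(Q)$ real numbers, including at most one model $w$.
2. If a model was broadcast, the devices *evaluate* their samples: they obtain $f_i(w)$ and a subgradient at $w$, chosen by a fixed rule. This is their only access to the losses.
3. The BS receives the over-the-air sum of the devices' messages, each of at most $Q+1$ real numbers. It also receives at most $N_c$ raw samples that it has named, where $1\le N_c\le Q$.

An uploaded sample gives the BS the function $f_i$ and its subgradient rule. The BS stores it and may compute on it without limit. Unlike [1], we take the links and the arithmetic to be exact, evaluate all local samples, and let the BS select the uploads.

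We write $\mathbb B$ for the Euclidean unit ball and $g$ for a standard Gaussian vector. A *tangent* of a convex function is a supporting affine function.

## III. Convergence and Problem Formulation

### A. Convergence Analysis

**Assumption 1** (Lipschitz convex losses)**.** *Each $f_i$ is convex and 1-Lipschitz on $\mathbb R^Q$. The known domain $\mathcal W\subseteq\mathbb B$ is nonempty, compact and convex.*

For $\varepsilon\in(0,1)$, put $\Lambda=C_0+\ln(NQ/\varepsilon)$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and independent of $C_0$. The notation $\tilde O(\cdot)$ hides a fixed power of $\Lambda$.

**Theorem 1** (Complexity of SemiFL)**.** *In the model of Section II, under Assumption 1, a randomized protocol outputs $w\in\mathcal W$ with $F(w)-F(w^*)\le\varepsilon$ with probability at least $0.9$. For every $K$, it uses*

- *$\tilde O(\sqrt Q+Q/N_c)$ rounds;*
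- *$\tilde O(\sqrt Q)$ device evaluations of each sample;*
- *$\tilde O(Q)$ uploaded samples in total;*
- *$\lceil\log_2(2/\varepsilon)\rceil$ aggregated gradient vectors and $\tilde O(Q)$ further aggregated scalars.*

*Proof:* See Appendix C. □

**Theorem 2** (Necessity of selected uploads)**.** *Let $\mathcal W=\mathbb B$ and $\varepsilon<1/(N\sqrt Q)$. Suppose a protocol uploads at most $N/2$ samples, possibly none, chosen independently of the data. It may evaluate the other samples at arbitrary points and communicate without limit. If it reaches accuracy $\varepsilon$ with probability $0.9$ on every instance satisfying Assumption 1, then in the worst case it evaluates some sample more than $Q/4$ times.*

*Proof:* See Appendix D. □

### B. Problem Formulation

The protocol runs in stages. A stage starts with a model $w\in\mathcal W$, a number $\Delta\in(\varepsilon,2]$, and affine functions $\ell_i\le f_i/N$ stored at the devices. With $\ell=\sum_i\ell_i$, these should satisfy

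$$F(w)-\ell(w^*)\le\Delta. \tag{2}$$

This implies $F(w)-F(w^*)\le\Delta$. Initially, (2) holds with $\Delta=2$ for any $w$ and the tangents at $w$.

The BS aggregates $F(w)$ and $\ell$. This is the only gradient aggregation of the stage. Define the nonnegative convex residuals

$$r_0=(\ell-F(w)+\Delta)_+,\qquad r_i=f_i/N-\ell_i,\qquad R=\sum_{i=0}^N r_i. \tag{3}$$

The BS holds $r_0$ and treats it as an extra sample. By (2),

$$R\ge F-F(w)+\Delta,\qquad r_0(w^*)=\ell(w^*)-F(w)+\Delta,\qquad R(w^*)\le\Delta. \tag{4}$$

The task of a stage is to minimize $R$ approximately and to find affine minorants that are nearly tight at $w^*$.

**Proposition 1.** *Suppose (2) holds. On an event $\mathcal A$ of probability $1-O(\Lambda^{-2})$, the procedure of Section IV produces $\hat w\in\mathcal W$ and affine functions $\bar\lambda_i\le r_i$, and*

$$\mathbb E\Big[R(\hat w)-\sum_{i=0}^N\bar\lambda_i(w^*)\,\Big|\,\mathcal A\Big]\le O(\Lambda^{-8})\,\Delta. \tag{5}$$

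*Proof:* See Appendix C. □

The next stage uses $\hat w$, $\Delta/2$ and $\ell_i+\bar\lambda_i$.

## IV. Proposed Algorithm

Put $\theta=\Lambda^{-10}$ and $W=84\Lambda Q$. Within a stage, the *state* consists of

- a linear coordinate system and a center $z\in\mathcal W$;
- budgets $\alpha_0,\dots,\alpha_N>0$, stored with the samples;
- a continuous, strongly convex function $V$ on $\mathcal W$, stored at the BS.

From now on, norms, $\mathbb B$ and $g$ refer to the current coordinates. Let $V^*(\xi)=\max_{x\in\mathcal W}\{\langle\xi,x\rangle-V(x)\}$. The state is *$\Gamma$-valid* if

$$r_i\le\alpha_i\text{ on }z+\mathbb B\ \ \forall i,\qquad \sum_i\alpha_i\le\Gamma,\qquad V\ge0,\qquad \mathbb E V^*(g)\le W. \tag{6}$$

The diameter of $\mathcal W$ will never exceed $D=2^{8\Lambda+1}$. We put $\zeta=8D\exp(-\Lambda^2/2)$, so that $\zeta\le\theta^4$. A function is *admissible* if it is nonnegative, convex and 2-Lipschitz on $\mathbb R^Q$.

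### A. Scores at the Devices

A sample is scored by how far a model must be pulled toward $z$ before its residual becomes small. For $c\ge0$ and $\alpha>0$, define

$$\rho_i(x,c)=(1+c)\,r_i\Big(\frac{x+cz}{1+c}\Big),\qquad h_i^\alpha(x)=\min_{c\ge0}\Big\{c+\frac{\rho_i(x,c)}{\alpha}\Big\}. \tag{7}$$

Given $\eta\in(0,1/2]$ and $b\ge1$, let the grid $\mathcal C$ consist of $0$ and the numbers $\eta^2(1+\eta)^j$, $j\ge0$, up to the first one that is at least $b$. The *score* of sample $i$ at $x$ is

$$s_i^\alpha(x)=\min\Big\{b,\ \min_{c\in\mathcal C}\big[c+\rho_i(x,c)/\alpha\big]\Big\}. \tag{8}$$

It takes $|\mathcal C|$ evaluations on the segment from $x$ to $z$. These points are common to all samples, and the devices need not know the coordinates.

The same evaluations give $|\mathcal C|$ tangents of $r_i/\alpha$. Among the convex combinations $\lambda$ of these tangents and the zero function that satisfy $\lambda(z)\ge-1$, let $\lambda^\alpha_{i,x}$ maximize $\lambda(x)$. All ties in this paper are broken by fixed rules.

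**Lemma 1.** *Let the state be valid and $\alpha\ge\alpha_i$.*

*(a) The function $\rho_i$ is jointly convex, and $\rho_i(x+v,c+d)\le\rho_i(x,c)+d\alpha_i$ whenever $\|v\|\le d$.*

*(b) The function $h_i^\alpha$ is admissible, $h_i^\alpha\le r_i/\alpha$, and $\min\{b,h_i^\alpha\}\le s_i^\alpha$.*

*(c) The function $\lambda=\lambda^\alpha_{i,x}$ satisfies $\lambda\le h_i^\alpha$, $\lambda(x)\ge0$, and $s_i^\alpha(x)\le(1+2\eta)\lambda(x)+2\eta^2$.*

*Proof:* See Appendix A. □

### B. Model Updates at the BS

The BS *feeds* admissible functions into $V$, one at a time, in one of two modes.

*Shaping mode.* Put $L(P)=4I-\frac72P$, and let $P$ attain

$$\Psi(V)=\min_{0\preceq P\preceq I}\big\{\mathbb E V^*(L(P)g)+42\Lambda\operatorname{tr}P\big\}. \tag{9}$$

With $g'$ an independent copy of $g$, define

$$X(g)=\nabla V^*(L(P)g),\qquad \bar X(g)=\mathbb E_{g'}X\Big(\frac{g+g'}{\sqrt2}\Big),\qquad u=\mathbb EX(g).$$

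We call $u$ the *current model*. To draw a *test model* $y$, choose $k$ uniformly from $\{1,2,4,\dots,2^{\lceil9\Lambda\rceil}\}$ and average $k$ independent copies of $\bar X(g)$. Thus $y\in\mathcal W$ and $\mathbb Ey=u$. Feeding $h$ replaces $V$ by $V+h$.

**Lemma 2.** *Start from a valid state with function $V_0$ and feed any admissible $h_1,\dots,h_n$. Below, $\mathbb E_y$ averages only over the test model, and $y_j$ is drawn just before $h_j$ is fed.*

*(a) $\sum_j\mathbb E_yh_j(y_j)\le11\Lambda\big(W+V_0(w^*)+\sum_jh_j(w^*)\big)+2n\zeta$.*

*(b) At every step, for every admissible $h$ and every $b>0$,*

$$\min\Big\{b,\max_{u+4P\mathbb B}h\Big\}\le O(\Lambda)\,\mathbb E_y\min\{b,h(y)\}+\theta.$$

*(c) If $\bar P$ is an average of matrices $P$ produced so far and $A=\frac14I+2\bar P$, then the current $V$ satisfies $\mathbb EV^*(A^{-1}g)\le W$.*

*Fine mode.* Here $y=u=\mathbb E\nabla V^*(g)$. An admissible $h$ is fed together with an affine $\lambda\le h$ such that $\lambda(u)\ge0$. This replaces $V$ by $V+\kappa(\lambda+\eta h)$, where $\kappa=\eta/(40\Lambda)$.

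**Lemma 3.** *Start from a valid state with function $V_0$, and let $u_j$ be the current model before feed $j$. Then*

$$\sum_{j=1}^n\lambda_j(u_j)\le\Big(1+\frac\eta2\Big)\Big[\sum_{j=1}^n(\lambda_j+\eta h_j)(w^*)+\frac{W+V_0(w^*)}{\kappa}\Big]+4n\zeta.$$

*Proof of Lemmas 2 and 3:* See Appendix B. □

### C. Sample Selection

Algorithm 1 describes one *phase*. Samples with high scores gain weight and become more likely to be uploaded.

**Algorithm 1: One Phase with Parameters $(\eta,S)$**

1. Set $b=\lceil\sqrt W/\eta^2\rceil$, $M=\lceil b\Lambda/\eta\rceil$ and $\pi_{1,i}=1$ for $0\le i\le N$. Run steps 2–7 for $t=1,\dots,M$.
2. With $\Pi_t=\sum_i\pi_{t,i}$, set $p_{t,i}=\frac12\big(\alpha_i/\sum_j\alpha_j+\pi_{t,i}/\Pi_t\big)$ and $\alpha_{t,i}=Sp_{t,i}$.
3. *Regular feeds.* Draw a geometric number, supported on $\{0,1,\dots\}$ with mean $b$, of independent indices from $p_t$. Upload these samples and feed their functions $h_i^{\alpha_{t,i}}$ in turn. In fine mode, use $\lambda^{\alpha_{t,i}}_{i,u}$ with the current $u$.
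4. Let $u_t$ be the current model and $y_t$ a fresh test model. In shaping mode, record the current matrix $P_t$.
5. The devices compute $s_{t,i}=\max\{s_i^{\alpha_{t,i}}(u_t),\,s_i^{\alpha_{t,i}}(y_t)\}$ and $\pi_{t+1,i}=\pi_{t,i}(1+s_{t,i}/b)$.
6. They set $a_{t,i}=\rho_i(u_t,b)$ if $s_{t,i}=b$ and $\rho_i(u_t,b)\ge2b\alpha_i$. Otherwise $a_{t,i}=0$.
7. *Forced feed.* Call $t$ *good* if $\sum_ia_{t,i}\le\eta^2S$. If $t$ is not good, upload one sample drawn proportionally to $a_{t,i}$ and feed $h_i^{a_{t,i}/(2b)}$. In fine mode, use a tangent of this function at $u_t$.

Let $G$ be the set of good iterations, and put

$$\beta=1-\frac{|G|}M,\qquad \chi=\frac bM\log_2\Pi_{M+1},\qquad \bar s=\frac1M\sum_{t,i}p_{t,i}s_{t,i}.$$

### D. A Complete Stage and Its Cost

A stage starts in the original coordinates with $z=w$, $V(x)=\|x\|^2/2$, $\alpha_0=r_0(z)+1$ and $\alpha_i=r_i(z)+2/N$. There, $r_0$ is 1-Lipschitz and each other $r_i$ is $(2/N)$-Lipschitz. Hence $R(z)\le8$ by (4). Also $\mathbb EV^*(g)\le\sqrt Q$, so the state is $\Gamma$-valid with $\Gamma=16$.

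*Shaping phases.* While $\Gamma\ge\Lambda^{12}\Delta$, run a phase in shaping mode with $(\eta,S)=(\theta,2\Gamma)$. Let $\bar u$ and $\bar P$ be the averages of $u_t$ and $P_t$ over $G$, and let $A=\frac14I+2\bar P$. Update

$$z\leftarrow\frac{z+\bar u}2,\qquad \alpha_i\leftarrow\frac{\alpha_i}2+\Lambda^{-5}\max_t\alpha_{t,i}+\frac1M\sum_{t\in G}a_{t,i},\qquad \Gamma\leftarrow\frac34\Gamma. \tag{10}$$

Keep $V$, and change coordinates so that $A\mathbb B$ becomes the unit ball. There are at most $4\Lambda$ such phases, and $\|A^{-1}\|\le4$. This justifies the diameter bound $D$.

*Final phase.* Run one phase in fine mode with $(\eta,S)=(\theta^2,\Delta/\theta^2)$. Output

$$\hat w=\frac{\frac1M\sum_{t\in G}u_t+(\beta+\chi)z}{1+\chi},\qquad \bar\lambda_i=\frac1M\sum_{t=1}^M\alpha_{t,i}\,\lambda^{\alpha_{t,i}}_{i,u_t}. \tag{11}$$

The devices accumulate $\bar\lambda_i$ locally. If any instruction is undefined, the protocol stops and fails.

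*Cost.* A stage has $\tilde O(\sqrt Q)$ iterations. Each needs $O(|\mathcal C|)=\tilde O(1)$ broadcast models, $O(1)$ scalar sums, and at most $b+1=\tilde O(\sqrt Q)$ uploads in expectation. The BS draws an index by bisection on the index set, which takes $O(\Lambda)$ scalar sums. Up to $N_c$ draws run in parallel. The BS reconstructs the stored quantities of an uploaded sample by replaying its own broadcasts. A stage therefore has expected cost $\tilde O(Q)$ uploads, $\tilde O(Q)$ scalars and $\tilde O(\sqrt Q+Q/N_c)$ rounds.

## V. Comparison with FL and CL

The table compares the schemes in the model of Section II, with $N_c=\lceil\sqrt Q\rceil$.

| Scheme | Rounds | Device evaluations per sample | Gradient aggregations | Raw samples |
|---|---|---|---|---|
| FL with cutting planes | $\tilde O(Q)$ | $\tilde O(Q)$ | $\tilde O(Q)$ | $0$ |
| CL on all data | $\lceil N/N_c\rceil$ | $0$ | $0$ | $N$ |
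| SemiFL, Theorem 1 | $\tilde O(\sqrt Q)$ | $\tilde O(\sqrt Q)$ | $\lceil\log_2(2/\varepsilon)\rceil$ | $\tilde O(Q)$ |

If a sample consists of $m$ numbers, the uplink of our protocol carries $\tilde O(Qm)$ numbers. Cutting-plane FL uses $\tilde O(Q^2)$, and CL uses $Nm$.

These statements are asymptotic. The hidden powers of $\Lambda$ are very large, and we report no experiments. We do not bound the running time of the BS, and we do not prove that $\sqrt Q$ is optimal.

## VI. Conclusion

For Lipschitz convex losses and error-free links, a BS that works on $\tilde O(Q)$ selected samples reduces the devices' gradient evaluations from order $Q$ to $\tilde O(\sqrt Q)$ per sample. At high accuracy, uploading even half of the data at random does not achieve this in the worst case. An efficient implementation at the BS and robustness to aggregation noise remain open.

## Appendix A
## Proof of Lemma 1

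(a) The function $\rho_i$ is the perspective of $r_i$ composed with an affine map, so it is convex. For $d>0$, the point $\frac{x+v+(c+d)z}{1+c+d}$ is the mean of $\frac{x+cz}{1+c}$ and $z+v/d$ with weights $1+c$ and $d$. Convexity and (6) give the inequality.

(b) Partial minimization preserves convexity. Part (a) with $d=\|v\|$ gives the Lipschitz constant $1+\alpha_i/\alpha\le2$. Taking $c=0$ gives $h_i^\alpha\le r_i/\alpha$. The last claim follows from (8).

(c) The zero function is feasible, so $\lambda(x)\ge0$. Since $\lambda\le r_i/\alpha$ and $\lambda(z)\ge-1$, for all $x'$ and $c\ge0$ we have

$$\lambda(x')\le c+\lambda(x')+c\lambda(z)\le c+\rho_i(x',c)/\alpha.$$

Thus $\lambda\le h_i^\alpha$. Let $\psi(c)=\max_\tau\{c+\tau(x)+c\tau(z)\}$, where $\tau$ ranges over the tangents and the zero function. Linear programming duality gives $\lambda(x)=\min_{c\ge0}\psi(c)$. Also $\psi(c)\ge c$.

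For $c\le b$, let $c'$ be the smallest grid point with $c'\ge c$, so that $c'-c\le\eta c+\eta^2$. The term of $\psi$ belonging to $c'$ has slope at most 2 and equals $c'+\rho_i(x,c')/\alpha$ at $c'$. Hence

$$\psi(c)\ge s_i^\alpha(x)-2\eta\psi(c)-2\eta^2.$$

For $c>b$, we have $\psi(c)>b\ge s_i^\alpha(x)$. Minimizing over $c$ proves the claim. □

## Appendix B
## Proofs of Lemmas 2 and 3

*A stability estimate.* Let $V'=V+q$, with $q$ convex and 2-Lipschitz. Comparing maximizers gives

$$q(\nabla V'^*(\xi))\le Y(\xi):=V^*(\xi)-V'^*(\xi)\le q(\nabla V^*(\xi)). \tag{12}$$

In particular, $Y$ varies by at most $2D$. Let $\xi=\xi_0+Bg$, with $\xi_0$ fixed and $B\succeq I/4$ symmetric. Gaussian integration by parts gives

$$B\,\mathbb E[\nabla V^*(\xi)-\nabla V'^*(\xi)]=\mathbb E[gY].$$

For a unit vector $v$, splitting at $|\langle v,g\rangle|=\Lambda$ yields

$$\mathbb E|\langle v,g\rangle Y|\le\Lambda\mathbb E|Y|+(\mathbb E|Y|+2D)\exp(-\Lambda^2/2).$$

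Therefore

$$\|\mathbb E\nabla V^*(\xi)-\mathbb E\nabla V'^*(\xi)\|\le5\Lambda\,\mathbb E|Y|+\zeta. \tag{13}$$

*Proof of Lemma 2(a).* Take $P=I$ in (9). Convexity and $V_0^*(0)\le0$ give $\Psi(V_0)\le W/2+42\Lambda Q=W$. For every $V$, we also have $\Psi(V)\ge-V(w^*)$.

Consider one feed $V'=V+h$. Define $X'$ and $\bar X'$ from $V'$ with the old matrix $L=L(P)$, and put $\delta=\mathbb EY(Lg)$. By (12) and (9), $Y\ge0$ and

$$\mathbb Eh(X')\le\delta\le\Psi(V)-\Psi(V').$$

Apply (13) to the average over $g'$, with $B=L/\sqrt2$, and then average over $g$. This gives $\mathbb E\|\bar X-\bar X'\|\le5\Lambda\delta+\zeta$. By Jensen's inequality,

$$\mathbb E_yh(y)\le\mathbb Eh(\bar X)\le\mathbb Eh(X')+10\Lambda\delta+2\zeta\le11\Lambda\delta+2\zeta.$$

Summing over the feeds proves (a).

*Proof of Lemma 2(b).* Let $C=\mathbb E[X(g)g^{\mathsf T}]$ and $C_s=(C+C^{\mathsf T})/2$. By first-order optimality, $P$ minimizes $\operatorname{tr}[(12\Lambda I-C_s)P']$ over $0\preceq P'\preceq I$. Hence $P$ commutes with $C_s$, and its range lies in the span of the eigenvectors of $C_s$ with eigenvalue at least $12\Lambda$.

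Integration by parts gives $C=HL$, where $H=\mathbb E\nabla^2V^*(Lg)$ is symmetric. Since $L$ commutes with $HL+LH$, we get $L^2H=HL^2$. As $L\succ0$, this gives $LH=HL$, so $C=C_s$.

Let $x$ maximize $h$ on $u+4P\mathbb B$. We may assume $h(x)\ge\theta$. By the above, there is $v$ with $Cv=\sqrt2(x-u)$ and $\|v\|\le1/(2\Lambda)$. Since $\mathbb E[\bar Xg^{\mathsf T}]=C/\sqrt2$, we have

$$\mathbb E[(1+\langle v,g\rangle)\bar X]=x.$$

Let $\phi$ be $1+\langle v,g\rangle$ clipped to $[1/2,3/2]$. Then $\mathbb E\phi=1$, and the Gaussian tail bound gives $\|\mathbb E[\phi\bar X]-x\|\le\zeta$.

Let $\tau$ be a tangent of $h$ at $x$. Put $Z=\tau(\bar X)$ and $\mu=\mathbb EZ_+$. Then

$$\tfrac32\mu-\tfrac12\mathbb EZ_-\ge\mathbb E[\phi Z]\ge h(x)-2\zeta\ge\tfrac34h(x).$$

Thus $\mu\ge h(x)/2$ and $\mathbb EZ_-\le3\mu$. Moreover, $Z\le\mu+2D\le16\cdot2^{\lceil9\Lambda\rceil}\mu$.

Given $k$, the value $h(y)$ is at least the mean of $k$ independent copies of $Z$. For $k\ge2$, let $J_k=(8k\mu,16k\mu]$ and $q_k=\Pr(Z\in J_k)\le1/(8k)$. Consider the event that exactly one copy lies in $J_k$ and the negative parts of the others sum to at most $6k\mu$. By Markov's inequality and a union bound, it has probability at least $kq_k(1-\frac12-\frac18)$. On this event, $h(y)\ge\mu$. Therefore

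$$\mathbb E[\min\{\mu,h(y)\}\mid k]\ge\tfrac38kq_k\mu\ge\tfrac3{128}\,\mathbb E[Z\mathbf 1_{Z\in J_k}].$$

For $k=1$, the outer inequality holds directly with $J_1=(0,16\mu]$. These $O(\Lambda)$ intervals cover all positive values of $Z$. Averaging over $k$ gives

$$\mu\le O(\Lambda)\,\mathbb E_y\min\{\mu,h(y)\}.$$

Finally, $\min\{b,h\}\ge\min\{1,b/\mu\}\min\{\mu,h\}$, and (b) follows.

*Proof of Lemma 2(c).* Feeding decreases both $V^*$ and $\Psi$. So the current $V$ satisfies $\mathbb EV^*(L(P)g)\le W$ for every $P$ produced so far. By convexity, the same holds for $\bar P$. For $p\in[0,1]$, we have $(\frac14+2p)^{-1}\le4-\frac72p$. Hence $L(\bar P)g$ is distributed as $A^{-1}g$ plus an independent centered Gaussian vector. Jensen's inequality proves (c). □

*Proof of Lemma 3.* Consider one feed $q=\kappa(\lambda+\eta h)$. Put $X'=\nabla V'^*(g)$, $\delta=\mathbb EY(g)$, $\nu=\mathbb Eh(X')$ and $d=\|\mathbb EX'-u\|$. Since $\lambda\le h$, the function $\lambda$ is 2-Lipschitz. Thus $\mathbb E\lambda(X')\ge\lambda(u)-2d$, and (12) gives

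$$\delta\ge\kappa(\lambda(u)-2d+\eta\nu). \tag{14}$$

Using (12) again, together with $\lambda_+\le h$ and $\lambda(u)\ge0$,

$$\mathbb EY_-\le\kappa\,\mathbb E\lambda(X')_-=\kappa\big(\mathbb E\lambda(X')_+-\mathbb E\lambda(X')\big)\le\kappa(\nu+2d).$$

Insert $\mathbb E|Y|=\delta+2\mathbb EY_-$ into (13). This gives $d\le5\Lambda\delta+\frac\eta4(\nu+2d)+\zeta$, and hence $2d\le20\Lambda\delta+\eta\nu+4\zeta$. With (14),

$$\lambda(u)\le(1+\eta/2)\,\delta/\kappa+4\zeta.$$

The values of $\delta$ telescope to $\mathbb EV_0^*(g)-\mathbb EV_n^*(g)\le W+V_n(w^*)$, where $V_n$ is the final function. This proves the lemma. □

## Appendix C
## Proofs of Proposition 1 and Theorem 1

*Step 1: Accounting in one phase.* Suppose a phase starts from a possibly random $\Gamma$-valid state, with $S\ge2\Gamma$ and

$$\mathbb EV_0(w^*)\le W\theta^{-4}. \tag{15}$$

Every budget used in a feed is at least $\alpha_i$, so Lemma 1 applies. Note that $bM\ge W\Lambda\eta^{-5}$ and $bM=O(W\Lambda\eta^{-5})$.

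We have $1+x\ge2^x$ on $[0,1]$ and $\Pi_{t+1}\le\Pi_t\big(1+\frac2b\sum_ip_{t,i}s_{t,i}\big)$. These give

$$\frac1M\sum_ts_{t,i}\le\chi\le2\eta+3\bar s\qquad\text{for all }i. \tag{16}$$

Step 3 of Algorithm 1 can be run by tossing an independent coin before each feed, stopping with probability $1/(b+1)$. Each state visited is then $b$ times as likely to receive a regular feed as to be the state used in step 4. So, for any bounded function $\Phi$ of the state,

$$\mathbb E\sum_{\text{regular feeds}}\Phi(\text{state before the feed})=b\,\mathbb E\sum_t\Phi(\text{state in step 4}). \tag{17}$$

Credit each regular feed with the score that its sample would receive in step 5 at that moment, averaged over the test model. Credit each forced feed with $b$. By (17), the expected total credit is

$$bM\,\mathbb E(\bar s+\beta). \tag{18}$$

A forced function satisfies $h(u_t)\ge b$. Indeed, values $c\ge b$ in (7) cost at least $b$. For $c<b$, Lemma 1(a) gives $\rho_i(u_t,c)\ge a_{t,i}-b\alpha_i\ge a_{t,i}/2$, which also costs at least $b$.

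By Lemma 1(b) and (4), a regular function has conditional mean at most $\Delta/S$ at $w^*$. A forced function has conditional mean at most $\frac2{\eta^2S}\sum_is_{t,i}r_i(w^*)$. Using (16) and $b\eta^2\ge1$,

$$\mathbb E\sum_{\text{regular}}h(w^*)\le\frac{bM\Delta}S,\qquad \mathbb E\sum_{\text{forced}}h(w^*)\le\frac{2bM\Delta}S\,\mathbb E\chi. \tag{19}$$

*Step 2: A shaping phase preserves validity.* By Lemma 1(c) and $h(u)\le\mathbb E_yh(y)$, each credit is at most $4\mathbb E_yh(y)+2\theta^2$. Combine Lemma 2(a) with (15), (18), (19) and $S\ge\Lambda^{12}\Delta$. This gives $\mathbb E(\bar s+\beta)\le O(\theta)(1+\mathbb E\chi)$. All these variables are bounded, so (16) yields

$$\mathbb E(\bar s+\beta+\chi)=O(\theta). \tag{20}$$

By Markov's inequality, $\beta\le1/2$ and $\chi\le\Lambda^{-7}$, except with probability $O(\Lambda^{-3})$.

Let $\hat s_{t,i}$ be the conditional mean of $s_{t,i}$ just before $y_t$ is drawn. Since $\exp(-x)\le1-x/2$ on $[0,1]$,

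$$\mathbb E\exp\Big(\frac1b\sum_t\big(\tfrac12\hat s_{t,i}-s_{t,i}\big)\Big)\le1.$$

So, except with probability $\exp(-\Lambda)$, we have $\sum_t\hat s_{t,i}\le2\sum_ts_{t,i}+4b\Lambda$ for all $i$. Call the phase *successful* if these inequalities and the two Markov bounds hold.

Let $m_{t,i}$ be the maximum of $h_i^{\alpha_{t,i}}$ on $u_t+4P_t\mathbb B$. In a successful phase, Lemmas 1(b) and 2(b) and (16) give

$$\frac1M\sum_t\min\{b,m_{t,i}\}=O(\Lambda^{-6})\qquad\text{for all }i. \tag{21}$$

Fix $i$ and $v\in\mathbb B$, and put $x_t=u_t+4P_tv$. For each good $t$, we choose $c_t$ as follows.

- If $s_{t,i}<b$, then $m_{t,i}\le b+8$, so $m_{t,i}\le2\min\{b,m_{t,i}\}$. By (7), some $c_t\le m_{t,i}$ satisfies $\rho_i(x_t,c_t)\le\alpha_{t,i}m_{t,i}$.
- If $s_{t,i}=b$, take $c_t=b+4\le2s_{t,i}$. Lemma 1(a) gives $\rho_i(x_t,c_t)\le a_{t,i}+3\alpha_is_{t,i}$.

Average over $G$, using (16), (21) and convexity. For $\bar x=\bar u+4\bar Pv$, we obtain some $\bar c\le1/2$ with

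$$\rho_i(\bar x,\bar c)\le O(\Lambda^{-6})\max_t\alpha_{t,i}+\frac2M\sum_{t\in G}a_{t,i}.$$

Lemma 1(a) with $d=1-\bar c$ now gives

$$r_i\Big(\frac{z+\bar u}2+Av\Big)=\frac12\rho_i\Big(\bar x+\frac v2,1\Big)\le\frac12\rho_i(\bar x,\bar c)+\frac{\alpha_i}2.$$

This is at most the new budget in (10).

Next, the weights never decrease, so

$$\sum_i\max_t\frac{\pi_{t,i}}{\Pi_t}\le1+\sum_t\frac{\Pi_{t+1}-\Pi_t}{\Pi_{t+1}}\le1+\ln\Pi_{M+1}\le1+\frac{M\chi}b=O(\Lambda^4).$$

The new budgets therefore sum to at most $\Gamma/2+O(\Gamma/\Lambda)+2\theta^2\Gamma\le3\Gamma/4$. The function $V$ remains nonnegative, and Lemma 2(c) gives the last condition of (6) in the new coordinates. Thus a successful phase leaves a $(3\Gamma/4)$-valid state.

*Step 3: All shaping phases.* Let $\mathcal A_j$ be the event that the first $j$ phases succeed. We show by induction that $\Pr(\mathcal A_j)\ge1-O(j\Lambda^{-3})\ge1/2$, and that (15) holds for the next phase conditionally on $\mathcal A_j$.

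The probability bound follows from Step 2. By (19) and (20), a phase satisfying (15) increases $V(w^*)$ by at most $2bM\Delta/S$ in expectation. The values of $S$ decrease geometrically and stay above $\Lambda^{12}\Delta$. Hence, after $j$ phases,

$$\mathbb E[V(w^*)\mathbf 1_{\mathcal A_j}]\le\tfrac12+O(W\Lambda^{-11}\theta^{-5})=O(W\theta^{-4}/\Lambda).$$

This closes the induction. Let $\mathcal A$ be the event that all shaping phases succeed. It has probability $1-O(\Lambda^{-2})$.

*Step 4: The final phase.* Condition on $\mathcal A$. Now $\eta=\theta^2$, $\Delta=\eta S$ and $\Gamma<\Lambda^{12}\Delta\le S/2$, so Step 1 applies. Lemma 1 gives $\bar\lambda_i\le r_i$ and bounds each credit by $(1+2\eta)\lambda(u)+2\eta^2$.

By Lemma 3 and $\lambda_j\le h_j$, the total credit of $n$ feeds is at most

$$\sum_j\big(\lambda_j(w^*)+O(\eta)h_j(w^*)\big)+O(\Lambda/\eta)\big(W+V_0(w^*)\big)+O(n\eta^2).$$

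By (17), the regular feeds contribute $\frac{bM}S\,\mathbb E\sum_i\bar\lambda_i(w^*)$ to the mean of $\sum_j\lambda_j(w^*)$. For the forced feeds, use $\lambda_j\le h_j$. Then (15), (18) and (19) give

$$\mathbb E(\bar s+\beta)\le\frac1S\,\mathbb E\sum_i\bar\lambda_i(w^*)+O(\eta^2)+O(\eta)\,\mathbb E\chi. \tag{22}$$

The first term on the right is at most $\eta$. With (16), this shows $\mathbb E(\beta+\chi)=O(\eta)$. Substituting back into (22),

$$\mathbb E\Big[S\bar s-\sum_i\bar\lambda_i(w^*)\Big]\le O(\eta\Delta). \tag{23}$$

For each good $t$, some $c_{t,i}\le s_{t,i}$ satisfies

$$\rho_i(u_t,c_{t,i})\le(\alpha_{t,i}+2\alpha_i)s_{t,i}+a_{t,i}.$$

To see this, take the minimizer in (8) if $s_{t,i}<b$, and take $b$ otherwise. For the remaining iterations, use the pair $(z,0)$, for which $\rho_i(z,0)\le\alpha_i$.

Average these $M$ pairs. By (16), the second argument of the average is at most $\chi$. Raise it to $\chi$ by Lemma 1(a). The resulting value of $\rho_i$ is $(1+\chi)r_i(\hat w)$. Summing over $i$ gives

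$$R(\hat w)\le S\bar s+\eta^2S+(3\chi+\beta)\Gamma.$$

Together with (23) and $\eta\Gamma\le\Lambda^{-8}\Delta$, this proves Proposition 1. □

*Step 5: Proof of Theorem 1.* Let $\ell'=\ell+\sum_{i\ge1}\bar\lambda_i$. On $\mathcal A$, we have $\ell'\le F$, and (4) gives

$$0\le F(\hat w)-\ell'(w^*)\le R(\hat w)-r_0(w^*)-\sum_{i\ge1}\bar\lambda_i(w^*)\le R(\hat w)-\sum_{i\ge0}\bar\lambda_i(w^*).$$

By (5) and Markov's inequality, (2) holds with $\Delta/2$ after the stage, except with probability $O(\Lambda^{-2})$. After $\lceil\log_2(2/\varepsilon)\rceil\le2\Lambda$ stages, the error is at most $\varepsilon$, except with probability $O(1/\Lambda)$.

Section IV-D bounds the expected costs. Stop the protocol if the number of uploads would exceed 100 times the bound on its mean. This makes all cost bounds deterministic and adds at most $0.01$ to the failure probability. For large $C_0$, the total failure probability is below $0.1$. □

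## Appendix D
## Proof of Theorem 2

Choose an index $I$ and a sign vector $\sigma\in\{\pm1\}^Q$ uniformly and independently. Let $f_I(w)=\max_j\sigma_jw_j$, as in [12], and let all other losses be zero. Then $F(w^*)=-1/(N\sqrt Q)$. An $\varepsilon$-accurate output $w$ has $\sigma_jw_j<0$ for every $j$, so it determines $\sigma$.

With probability at least $1/2$, sample $I$ is not uploaded. Condition on this event, which is independent of $\sigma$. Answer an evaluation at $w$ by revealing signs in order of decreasing $|w_j|$, until $\sigma_jw_j\ge0$ or all signs are revealed. The revealed signs determine the value and a subgradient.

Each new sign stops the scan with probability at least $1/2$. Thus an evaluation reveals at most two new signs in expectation. After at most $Q/4$ evaluations, some sign is still hidden with probability at least $1/2$. The output is then wrong with probability at least $1/2$. The failure probability is therefore at least $1/8>0.1$. □
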